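# FASTER APPROXIMATION SCHEMES FOR TWO NON-LINEAR KNAPSACK PROBLEMS IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two integer Knapsack problems with $n$ items whose constraint is a sum of $r$ squares of linear functions. For $r=2$, the case arising in alternating current systems, Nguyen gave approximation schemes that enumerate about $n^{3/\epsilon}$ partial solutions for the packing problem and $n^{2/\epsilon}$ for the covering problem. Later schemes allow any constant $r$. We give deterministic schemes in which the exponent of $n$ does not depend on $r$. Up to a fixed polynomial in the input length and $1/\epsilon$, their running times are as follows. Covering with unbounded variables takes time $n^{\log_2(1/\epsilon)}$ for arbitrary $r$. The same scheme works for the complement of any convex set, given one feasible point. In that generality its exponent is optimal up to an additive constant among deterministic algorithms that only test integer points for feasibility. Packing with nonnegative demands takes time $n^{1/\epsilon}(\log(2r)/\epsilon)^{O(r)}$, which gives a PTAS for $r=O(\log n/\log\log\log n)$. For $r=2$ and unbounded variables, packing takes time $n^{1/(2\epsilon)}$.

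**Keywords.** Complex-demand knapsack, integer quadratic programming, reverse convex constraint, sparse solutions, approximation scheme.

## 1. INTRODUCTION

### 1.1. Motivation and problem model

In an alternating current system, power is a vector with an active and a reactive component, and limits are imposed on its Euclidean length. This leads to Knapsack problems with one quadratic constraint. Nguyen [15] gave polynomial-time approximation schemes (PTASs) for two such problems and asked about constraints with more than two squares. We treat the number $r$ of squares as part of the input.

There are $n$ items. Item $k$ has a demand $d_k\in\mathbb Z^r$, and $D$ is the $r\times n$ matrix with columns $d_k$. A threshold $C>0$ is given through the integer $C^2$. The problems of [15] have $r=2$, nonnegative demands and no upper bounds on the variables.

#### 1.1.1. Maximizing profit under a capacity

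In the first problem the demands are nonnegative. Each copy of item $k$ earns $u_k\in\mathbb Z_+$, and $b_k\in\mathbb Z_+\cup\{\infty\}$ copies are available:

$$\text{PACKING}\qquad \max\{u^Tx:\ \|Dx\|^2\le C^2,\ x\le b,\ x\in\mathbb Z_+^n\}.$$

Both the binary and the unbounded versions are special cases.

#### 1.1.2. Minimizing the cost of meeting a demand

In the second problem the items model types of generators. Any number of copies of item $k$ may be bought, at a cost of $c_k\in\mathbb Z_+$ each. The entries of $D$ may have either sign:

$$\text{COVERING}\qquad \min\{c^Tx:\ \|Dx\|^2\ge C^2,\ x\in\mathbb Z_+^n\}.$$

### 1.2. Related work

For binary PACKING with $r=2$, Woeginger [17] showed that a fully polynomial scheme would imply $P=NP$. Yu and Chau [18] introduced the application to power allocation, and Chau, Elbassioni and Khonji [5] found a PTAS. Elbassioni and Nguyen [8] extended this to constant $r$ by enumerating sets of up to $(r+1)/\epsilon$ items. For unrestricted $r$, Klimm, Pfetsch, Raber and Skutella [12] gave constant-factor algorithms and proved APX-hardness.

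The schemes of [15] enumerate multisets of $\lceil3/\epsilon\rceil$ items for PACKING and $\lceil2/\epsilon\rceil$ items for COVERING. Elbassioni, Karapetyan and Nguyen [7] gave a PTAS for COVERING in fixed dimension, and Nguyen and Elbassioni [16] treated binary programs with functions of fixed rank. We know of no earlier PTAS for COVERING with unrestricted $r$.

Our packing algorithm is closest in method to the work of Bringmann, Kulik and Węgrzycki [3] on Knapsack with $d$ linear constraints. They create slack at the price of about $d-1$ items and solve instances with slack in time $n(\log n/\delta)^{O(d)}$, adapting techniques of Chan [4]. Meet in the middle then gives a total time of $n^{(d-1)/(2\epsilon)+O(d)}$. We follow this outline. Discarding cheap items in order to move away from the boundary of a ball also underlies the geometric method of [5, 8].

Our covering algorithm uses the pigeonhole exchange argument for sparse integer solutions, which goes back to Gomory [11] and to Eisenbrand and Shmonin [6]. Kuhlmann, Oertel and Weismantel [13] used an approximate form of it for linear equations, with an error that decays exponentially in the size of the support.

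### 1.3. Our contribution and technique

We improve both theorems of [15], in the range of $r$ and in the growth of the exponent with $1/\epsilon$. Below, $\epsilon\in(0,1/2]$ is rational, $L$ is the encoding length of the instance and of $\epsilon$, and all constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let $\kappa=\lceil1/\epsilon\rceil-1$. For PACKING, a solution of value at least $(1-\epsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$n^{\kappa}\,\big(\log(2r)/\epsilon\big)^{O(r)}\,L^{O(1)}.$$
*In particular, there is a PTAS for $r=O(\log n/\log\log\log n)$. If $r=2$ and the variables have no upper bounds, time $n^{\lceil\kappa/2\rceil}(L/\epsilon)^{O(1)}$ suffices.*

**Theorem 2.** *For COVERING with arbitrary $r$, a solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$n^{\lceil\log(1/\epsilon)\rceil+3}\,(L/\epsilon)^{O(1)}.$$
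*The same holds for $\min\{c^Tx:x\in\mathbb Z_+^n\setminus\mathcal K\}$, where the costs are positive integers, $\mathcal K$ is a convex set given by a membership test for integer points, and one feasible point is part of the input.*

Two facts lead to Theorem 1. First, one cheap group of items can be removed to create slack in the quadratic constraint, whatever the dimension. Second, instances with slack can be solved with a factor $(\log(2r)/\epsilon)^{O(r)}$, whose base does not involve $n$.

Theorem 2 rests on a sparsity property: some near-optimal solution uses only $\log(1/\epsilon)+O(1)$ distinct items. No continuous relaxation is solved.

We also prove limits on further improvement (Propositions 1 and 2). For general convex sets, the exponent in Theorem 2 is optimal up to an additive constant for deterministic algorithms, without any complexity assumption. The other limits are reductions from standard problems. They do not use the Exponential Time Hypothesis, for which refutations have recently been claimed (see [3, footnote 1]).

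### 1.4. Basic notions and notation

We write OPT for the optimal value. A PTAS returns a feasible solution within a factor $1\pm\epsilon$ of OPT, in polynomial time for each fixed $\epsilon$. An EPTAS does so in time $f(\epsilon)L^{O(1)}$ for some computable function $f$.

Logarithms are to base 2. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and vectors are compared coordinatewise. We use the standard bound

$$\big|\{v\in\mathbb Z_+^p:\|v\|_1\le\alpha p\}\big|=\binom{\lfloor\alpha p\rfloor+p}{p}\le\big(e(1+\alpha)\big)^p.\tag{1}$$

## 2. APPROXIMATION SCHEME FOR PACKING

This section proves Theorem 1. We assume that OPT is finite. Items of zero demand can be decided in advance, so let $d_k\ne0$ for all $k$. Every feasible solution then has $x_k\le C$, and we may cap each $b_k$ at $\lfloor C\rfloor$.

For a partial solution $h$, define the remaining capacity and the load added by a vector $y$:

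$$\Gamma_h=C^2-\|Dh\|^2,\qquad q_h(y)=2\langle Dh,Dy\rangle+\|Dy\|^2 .$$

Thus $h+y$ satisfies the quadratic constraint exactly when $q_h(y)\le\Gamma_h$. We first show that a near-optimal solution leaves a fixed fraction of the remaining capacity unused.

**Lemma 1.** *There are $h,y\in\mathbb Z_+^n$ with $h+y\le b$, $\|h\|_1\le\kappa$ and $\Gamma_h\ge0$ such that*
$$u^T(h+y)\ge(1-\epsilon)\mathrm{OPT}\qquad\text{and}\qquad q_h(y)\le(1-\epsilon/3)\Gamma_h .$$

*Proof.* If $\mathrm{OPT}=0$, take $h=y=0$. Otherwise let $x^*$ be optimal, and let $h$ be its restriction to the items with $u_k>\epsilon\,\mathrm{OPT}$. Then $\|h\|_1<1/\epsilon$, so $\|h\|_1\le\kappa$. Put $z=x^*-h$, so that $q_h(z)\le\Gamma_h$. If $z=0$, take $y=0$.

Otherwise write $z=z^1+\dots+z^g$, where $z^i\in\mathbb Z_+^n$, $u^Tz^i\le\epsilon\,\mathrm{OPT}$, and $g$ is as small as possible. Any two groups together earn more than $\epsilon\,\mathrm{OPT}$. Hence $\lfloor g/2\rfloor\le1/\epsilon$, and $g\le3/\epsilon$.

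Since $0\le Dz^i\le Dz$, we have

$$q_h(z)-q_h(z-z^i)=2\langle Dh,Dz^i\rangle+2\langle Dz,Dz^i\rangle-\|Dz^i\|^2\ \ge\ 2\langle Dh,Dz^i\rangle+\langle Dz,Dz^i\rangle .$$

The right-hand sides sum to $q_h(z)$. So some $i$ satisfies $q_h(z-z^i)\le(1-1/g)q_h(z)$, and $y=z-z^i$ has the required properties. ∎

The next lemma solves a Knapsack problem with $p$ linear constraints, provided they may be slightly exceeded. Small items are handled by linear programming, as in [10]. The number of other items in a solution does not depend on $n$, so they can be assembled in few merging stages.

**Lemma 2.** *Let $A\in\mathbb Q_+^{p\times n}$, $u,b\in\mathbb Z_+^n$ and a rational $\delta\in(0,1/2]$ be given. In time $(\log(2p)/\delta)^{O(p)}$ times a polynomial in the input length, one can find $z\in\mathbb Z_+^n$ with $z\le b$, $Az\le(1+\delta)\mathbf 1$ and*
$$u^Tz\ge\max\{u^Ty:\ Ay\le\mathbf 1,\ y\le b,\ y\in\mathbb Z_+^n\}.$$

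*Proof.* Let $y$ attain the maximum. Delete all items whose column has an entry above 1. Call an item *large* if its column has an entry above $\delta/(2p)$, and *small* otherwise. Since $\|Ay\|_1\le p$, the vector $y$ contains at most $K=\lfloor2p^2/\delta\rfloor$ copies of large items.

List $\min\{b_k,K\}$ copies of each large item $k$, and let $a_1,\dots,a_N$ be their columns, where $N\le nK$. For a set $T$ of copies, write $a(T)$ and $u(T)$ for its total load and profit. Put

$$\ell=\lceil\log K\rceil,\qquad\gamma=\frac{\delta}{4(\ell+1)},\qquad\theta_s=(1+\gamma)^{s+1}-1 .$$

For $s\le\ell$ we have $\theta_s\le e^{\delta/4}-1\le\delta/2$.

*Rounding.* For a nonzero vector $v\ge0$, let $\sigma(v)$ be the largest integer power of 2 that is at most $\gamma\|v\|_1/p$. Let $\rho(v)$ be obtained by rounding each coordinate of $v$ up to a multiple of $\sigma(v)$. Then

$$v\le\rho(v)\le v+\frac{\gamma\|v\|_1}{p}\mathbf 1,\qquad \frac{\|\rho(v)\|_1}{\sigma(v)}\le\frac{4p}{\gamma}.\tag{2}$$

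*Large items.* A *record* is a tuple $(i,j,w,T)$ with $\emptyset\ne T\subseteq\{i,\dots,j\}$ and $a(T)\le w$. We generate records in stages $0,\dots,\ell$.

- Stage 0 consists of the records $(i,j,\rho(a_l),\{l\})$ with $1\le i\le l\le j\le N$.
- Stage $s+1$ contains the records of stage $s$. It also contains $(i,j,\rho(w+w'),T\cup T')$ for every two records $(i,l,w,T)$ and $(l+1,j,w',T')$ of stage $s$ with $\|w+w'\|_1\le2p$.

At the end of each stage we keep only one most profitable record for each triple $(i,j,w)$.

Every label $w$ equals $\rho(v)$ for some $v$ with $\delta/(2p)\le\|v\|_1\le2p$. Hence $\sigma(v)$ takes $O(\log(2p/\delta))$ values. By (1) and (2), each value gives at most $(e(1+4/\gamma))^p$ labels. Since $1/\gamma=O(\log(2p)/\delta^2)$, all stages can be computed in the stated time.

We claim the following for $0\le s\le\ell$. If $\emptyset\ne S\subseteq\{i,\dots,j\}$, $|S|\le2^s$ and $\mu=\|a(S)\|_1\le p$, then stage $s$ has a record $(i,j,w,T)$ with

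$$u(T)\ge u(S),\qquad w\le a(S)+\frac{\theta_s\mu}{p}\mathbf 1.\tag{3}$$

For $s=0$ this follows from (2). Suppose that it holds for $s<\ell$, and consider stage $s+1$. Sets with $|S|\le 2^s$ are covered by the records carried over. Otherwise, cut $\{i,\dots,j\}$ into two intervals, each containing between $1$ and $2^s$ elements of $S$. Let $w,w'$ be the labels that the claim gives for the two parts. The $\ell_1$-norm is additive on nonnegative vectors, so

$$w+w'\le a(S)+\frac{\theta_s\mu}{p}\mathbf 1,\qquad\|w+w'\|_1\le(1+\theta_s)\mu\le2p .$$

The two records are therefore merged. Rounding adds at most $\gamma(1+\theta_s)\mu/p$ to each coordinate, and $\theta_s+\gamma(1+\theta_s)=\theta_{s+1}$. Pruning preserves the label and does not lower the profit. This proves (3).

*Small items.* Consider each pair $(w,T)$ from the last stage with $w\le(1+\delta/2)\mathbf 1$, and also the pair $(0,\emptyset)$. For each, compute an optimal vertex of the following linear program over the small items:

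$$\max\{u^T\xi:\ A\xi\le(1+\delta/2)\mathbf 1-w,\ 0\le\xi\le b\}.$$

At most $p$ coordinates of a vertex are fractional. Rounding them up respects the upper bounds and adds at most $\delta/2$ to each row. Together with $T$, this gives an integer solution of load at most $(1+\delta)\mathbf 1$. We return the most profitable of these solutions.

Finally, let $S$ be a set of copies representing the large part of $y$. By (3), or trivially if $S=\emptyset$, one of the pairs has $u(T)\ge u(S)$ and $w\le a(S)+(\delta/2)\mathbf 1$. The small part of $y$ is feasible for the linear program of that pair. The returned profit is thus at least $u^Ty$. ∎

The algorithm guesses $h$, together with upper estimates $t$ for $Dy$ and $\lambda$ for $2\langle Dh,Dy\rangle$. These replace the quadratic constraint by the $r+1$ linear constraints

$$\frac{(Dz)_j}{t_j}\le1\quad(j=1,\dots,r),\qquad\frac{2\langle Dh,Dz\rangle}{\lambda}\le1.\tag{4}$$

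---

**Algorithm 1** Packing with slack

**Require:** An instance of PACKING and an accuracy $\epsilon$

**Ensure:** A feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$

1. Set $\delta=\epsilon/21$.
2. For each $h\in\mathbb Z_+^n$ with $h\le b$, $\|h\|_1\le\kappa$ and $\Gamma_h\ge0$, make $h$ a candidate. If $\Gamma_h>0$, also do the following.
   - (a) Let $\sigma$ be the largest integer power of 2 with $r\sigma^2\le\delta^2\Gamma_h$.
   - (b) List all pairs $(t,\lambda)$ such that each $t_j$ is a positive multiple of $\sigma$, $\lambda$ is a positive multiple of $\delta\Gamma_h$, and $(1+\delta)^2(\lambda+\|t\|^2)\le\Gamma_h$.
   - (c) For each pair, apply Lemma 2 to (4) with upper bounds $b-h$. If it returns $z$, make $h+z$ a candidate.
3. Return the most profitable candidate.

---

**Lemma 3.** *Algorithm 1 returns a feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$ in time $n^\kappa(\log(2r)/\epsilon)^{O(r)}L^{O(1)}$.*

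*Proof.* Each vector $z$ found in step 2(c) satisfies $0\le Dz\le(1+\delta)t$ and $2\langle Dh,Dz\rangle\le(1+\delta)\lambda$. Hence $q_h(z)\le(1+\delta)^2(\lambda+\|t\|^2)\le\Gamma_h$, and all candidates are feasible.

Take $h$ and $y$ from Lemma 1, so that $q_h(y)\le(1-7\delta)\Gamma_h$. If $\Gamma_h=0$, then $y=0$ and the candidate $h$ suffices. Otherwise let $t_j$ be the least positive multiple of $\sigma$ that is at least $(Dy)_j$. Let $\lambda$ be the least positive multiple of $\delta\Gamma_h$ that is at least $2\langle Dh,Dy\rangle$. We have $\|t\|\le\|Dy\|+\delta\sqrt{\Gamma_h}$ and $\|Dy\|\le\sqrt{\Gamma_h}$. Therefore

$$\lambda+\|t\|^2\le q_h(y)+(3\delta+\delta^2)\Gamma_h\le(1-3\delta)\Gamma_h .$$

As $(1+\delta)^2(1-3\delta)\le1$, this pair is listed. The vector $y$ satisfies (4), so Lemma 2 returns some $z$ with $u^Tz\ge u^Ty$. The candidate $h+z$ has the required value.

There are at most $(\kappa+1)n^\kappa$ choices of $h$, and for each at most $1/\delta$ choices of $\lambda$. Every listed $t$ satisfies

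$$\|t/\sigma\|_1\le\sqrt{r\Gamma_h}/\sigma\le2r/\delta .$$

By (1), it is enough to examine $(e(1+2/\delta))^r$ vectors $t$. Multiplying by the time of Lemma 2 with $p=r+1$ gives the bound. ∎

For fixed $\epsilon$ and large $r$, the factor depending on $r$ is $2^{O(r\log\log r)}$. This is polynomial in $n$ when $r=O(\log n/\log\log\log n)$.

It remains to prove the last assertion of Theorem 1. We use meet in the middle as in [3], with nearest-neighbour queries in place of orthogonal range queries.

**Lemma 4.** *If $r=2$ and the variables have no upper bounds, a solution of value at least $(1-\epsilon)\mathrm{OPT}$ can be found in time $n^{\lceil\kappa/2\rceil}(L/\epsilon)^{O(1)}$.*

*Proof.* Keep $\delta=\epsilon/21$. Let $t_1$ and $t_2$ range over $1/2$ and the numbers $(1+\delta)^i$ with $0\le i\le\lceil\log_{1+\delta}C\rceil$. For each choice, apply Lemma 2 to the two constraints $(Dz)_j/t_j\le1$, with upper bounds $\lfloor C\rfloor$. This gives a list $\mathcal Z$ of $(L/\epsilon)^{O(1)}$ vectors.

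Take $h,y$ from Lemma 1. Choose $t_j=1/2$ if $(Dy)_j=0$, and otherwise choose $t_j$ with $(Dy)_j\le t_j\le(1+\delta)(Dy)_j$. The corresponding $z\in\mathcal Z$ has $u^Tz\ge u^Ty$ and $Dz\le(1+\delta)^2Dy$. In a coordinate with $(Dy)_j=0$, the latter holds because $(Dz)_j$ is an integer below 1. Consequently,

$$q_h(z)\le(1+\delta)^4(1-7\delta)\Gamma_h\le\Gamma_h .$$

It therefore suffices to find the best feasible vector $h'+h''+z$ with $h',h''\in\mathbb Z_+^n$, $\|h'\|_1\le\lceil\kappa/2\rceil$, $\|h''\|_1\le\lfloor\kappa/2\rfloor$ and $z\in\mathcal Z$.

Sort the vectors $h'$ by profit and place them at the leaves of a balanced binary tree. At each node, store a nearest-neighbour structure for the points $-Dh'$ below it. For $m$ points in the plane, a Voronoi diagram with point location is built in $O(m\log m)$ operations and answers a query in $O(\log m)$ operations (see [2]).

For each pair $(h'',z)$, test at the root whether some point is within distance $C$ of $D(h''+z)$. If so, descend the tree, entering the more profitable child whenever it contains such a point. The leaf reached is the best feasible partner $h'$. Each search takes time polynomial in $L/\epsilon$, which gives the bound. ∎

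This completes the proof of Theorem 1. The following reductions adapt those of [14, 17] and [12] to unbounded variables. By $\kappa$-SUM we mean deciding whether some $\kappa$ of $n$ given integers, with repetition allowed, sum to zero.

**Proposition 1.** *Computing a $(1-\epsilon)$-approximation for PACKING without upper bounds is at least as hard as each of the following:*

*(i) solving $\kappa$-SUM on $n$ integers, already for $n$ items and $r=2$;*

*(ii) approximating Maximum Independent Set within a factor $1-(1+\Delta/2)\epsilon$ in $n$-vertex graphs of maximum degree $\Delta\ge1$, already for $n$ items and $r\le\Delta n$.*

*Proof.* (i) Given integers $a_1,\dots,a_n$, let $R=1+2\max_k|a_k|$. Use unit profits, demands $d_k=(3R+4a_k,\,4R-3a_k)$ and $C=5\kappa R$. If $j$ copies are chosen and their integers sum to $a$, the squared length of the total demand is $25(j^2R^2+a^2)$. So $\mathrm{OPT}=\kappa$ if a zero sum exists, and $\mathrm{OPT}\le\kappa-1$ otherwise. The approximation distinguishes these cases because $(1-\epsilon)\kappa>\kappa-1$.

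(ii) Take the edge–vertex incidence matrix and add rows with a single 1 until every column has exactly $\Delta$ ones. The resulting matrix $E$ satisfies

$$\|Ex\|^2=\Delta\sum_vx_v^2+2\sum_{\text{edges }vw}x_vx_w.\tag{5}$$

Guess the independence number $\alpha$, and use unit profits, $D=E$ and $C^2=\Delta\alpha$. Then $\mathrm{OPT}\ge\alpha$, so the approximation returns some $x$ with $j=\|x\|_1\ge(1-\epsilon)\alpha$. Remove repeated copies, and then one endpoint of each remaining edge. By (5), this removes at most $(\|Ex\|^2-\Delta j)/2\le\Delta\epsilon\alpha/2$ copies, and it leaves an independent set. ∎

By (i), reducing the coefficient $1/2$ in the planar exponent would do the same for $\kappa$-SUM. By (ii) and the APX-hardness of Independent Set in cubic graphs [1], a PTAS for PACKING needs some restriction on $r$ unless $P=NP$.

## 3. APPROXIMATION SCHEME FOR COVERING

We now prove Theorem 2, where no restriction on $r$ is needed. In an instance of COVERING, items with $d_k=0$ can be deleted. If no item remains, the instance is infeasible, and if a remaining item has cost zero, then $\mathrm{OPT}=0$. Otherwise the costs are positive, $x^0=(C^2,0,\dots,0)$ is feasible, and $\mathcal K=\{x:\|Dx\|<C\}$ is convex.

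It is thus enough to prove the second assertion of the theorem. Call $x$ *feasible* if $x\in\mathbb Z_+^n\setminus\mathcal K$, and let $x^0$ be the given feasible point. We may assume $0\in\mathcal K$, so that $\mathrm{OPT}\ge1$. Convexity is used only in the following form.

> $(*)$ If a feasible point is a convex combination of points of $\mathbb Z_+^n$, then one of those points is feasible.

The main step reduces the number of distinct items. It doubles the multiplicities of some items and removes others of almost the same total cost.

**Lemma 5.** *Let $s\ge2$ be an integer. For every feasible $x$ there is a feasible $x'$ with at most $s$ nonzero coordinates and*
$$c^Tx'\le\frac{c^Tx}{1-2^{1-s}} .$$

*Proof.* Suppose that $x$ has $m>s$ nonzero coordinates. Put $\beta_k=c_kx_k$, $\beta(S)=\sum_{k\in S}\beta_k$ and $\theta=c^Tx/(2^{m-1}-1)$. We first find disjoint nonempty subsets $S,T$ of the support with

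$$|\beta(S)-\beta(T)|\le\theta.\tag{6}$$

If two indices in the support have $\beta_k\le\theta$, take the two corresponding singletons. Otherwise choose $m-1$ indices with $\beta_k>\theta$. Their $2^{m-1}$ subset sums lie in $[0,c^Tx]$, so two distinct subsets have sums that differ by at most $\theta$. Remove their common elements to obtain $S$ and $T$. These are not both empty. If exactly one were empty, the difference would exceed $\theta$. This proves (6).

Let $x_S$ agree with $x$ on $S$ and vanish elsewhere, and define $x_T$ in the same way. The two points

$$x+x_S-x_T\qquad\text{and}\qquad x-x_S+x_T$$

lie in $\mathbb Z_+^n$ and have midpoint $x$. By $(*)$, one of them is feasible. Each has fewer than $m$ nonzero coordinates and costs at most $c^Tx+\theta=c^Tx/(1-2^{1-m})$.

Repeat this step until the support has size at most $s$. Each value of $m$ occurs at most once, and

$$\prod_{m>s}(1-2^{1-m})\ge1-\sum_{m>s}2^{1-m}=1-2^{1-s}.\qquad∎$$

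The algorithm enumerates the support. Cheap items are bought in packs, and we will see that polynomially many choices of multiplicities suffice for each support.

---

**Algorithm 2** Covering by sparse enumeration

**Require:** Positive integer costs $c$, a feasibility test, a feasible point $x^0$ and an accuracy $\epsilon$

**Ensure:** A feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$

1. Set $s=\lceil\log(1/\epsilon)\rceil+3$, $\delta=\epsilon/6$ and $M=\lceil4s/\delta^2\rceil$.
2. For each $B\in\{1,2,4,\dots\}$ with $B\le2c^Tx^0$, do the following.
   - (a) Set $\eta=\delta B/s$ and $q_k=\lceil\eta/c_k\rceil$ for all $k$.
   - (b) For each set $F$ of $\min\{s,n\}$ items, list all $y\in\mathbb Z_+^F$ with $\prod_{k\in F}(y_k+1)\le M+1$.
   - (c) For each such $F$ and $y$, test the point with $x_k=q_ky_k$ for $k\in F$ and $x_k=0$ otherwise.
3. Return the cheapest feasible point found.

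---

**Lemma 6.** *Algorithm 2 returns a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ in time $n^s(L/\epsilon)^{O(1)}$.*

*Proof.* Since $2^{1-s}\le\epsilon/4$, Lemma 5 gives a feasible $x'$ of cost at most $(1+\epsilon/3)\mathrm{OPT}$ that is supported on one of the sets $F$. Consider this $F$ and the iteration with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$.

The point $x'$ is a convex combination of the points obtained by rounding each $x'_k$, $k\in F$, up or down to a multiple of $q_k$. By $(*)$, one of them is feasible. Call it $x''$, and write $x''_k=q_ky_k$. Rounding coordinate $k$ adds at most $(q_k-1)c_k<\eta$ to the cost. Hence

$$c^Tx''\le c^Tx'+\delta B\le(1+2\epsilon/3)\,\mathrm{OPT}\le2B.\tag{7}$$

Next, round the costs of the packs by setting $w_k=\lceil q_kc_k/(\delta\eta)\rceil$ for $k\in F$. As $q_kc_k\ge\eta$, we have

$$q_kc_k\le\delta\eta\,w_k\le(1+\delta)q_kc_k.\tag{8}$$

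Let $W=w^Ty$. By (7) and (8), $W\le4B/(\delta\eta)\le M$.

The set $Y=\{v\in\mathbb Z_+^F:w^Tv=W\}$ is finite and contains $y$. So $y$ is a convex combination of vertices of the convex hull of $Y$. By $(*)$, some vertex $\hat y$ gives a feasible point $\hat x$, supported on $F$, with $\hat x_k=q_k\hat y_k$.

This vertex satisfies Gomory's bound $\prod_k(\hat y_k+1)\le W+1$. Indeed, otherwise two distinct integer vectors $z,z'$ between $0$ and $\hat y$ would have $w^Tz=w^Tz'$. Then $\hat y$ would be the midpoint of the distinct points $\hat y\pm(z-z')$ of $Y$, a contradiction.

The algorithm therefore tests $\hat x$. By (7) and (8),

$$c^T\hat x\le\delta\eta W\le(1+\delta)c^Tx''\le(1+\epsilon/6)(1+2\epsilon/3)\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$

For the running time, there are $O(L)$ values of $B$ and at most $n^s$ sets $F$. For each $F$, the number of listed vectors is at most

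$$\sum_{y\in\mathbb Z_+^F}\frac{(M+1)^2}{\prod_k(y_k+1)^2}=(M+1)^2\Big(\frac{\pi^2}{6}\Big)^{|F|}\le(M+1)^2\,2^s=(1/\epsilon)^{O(1)}.$$

They can be generated one coordinate at a time, with polynomial work per vector. ∎

This proves Theorem 2. We close the section by showing that the logarithm in the exponent reflects a real obstacle. Multicoloured Clique asks whether a graph whose vertices are partitioned into $m$ classes has a clique with one vertex in each class. It is W[1]-hard with parameter $m$ [9].

**Proposition 2.** *Let $m\ge1$ be an integer and $\epsilon=2^{-m}$.*

*(i) Let $m$ divide $n$. In the setting of general convex sets in Theorem 2, every deterministic $(1+\epsilon)$-approximation algorithm makes at least $(n/m)^m-1$ membership tests on some instance with $n$ items.*

*(ii) Multicoloured Clique with $m$ classes and $n$ vertices reduces in polynomial time to $(1+\epsilon)$-approximating COVERING with $n$ items and nonnegative demands. Hence an EPTAS for COVERING with unrestricted $r$ would imply* FPT = W[1].

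*Proof.* Partition the items into nonempty classes $V_1,\dots,V_m$, and give each item of $V_i$ the cost $2^{i-1}$. Put $B=2^m-1$ and $Z=\{x\in\mathbb Z_+^n:c^Tx\le B\}$. A *transversal* is a vector consisting of exactly one item from each class, and it costs $B$. Since $(1+\epsilon)B<B+1$, an approximation algorithm must return a point of $Z$ whenever $Z$ contains a feasible point.

Define

$$g(x)=\sum_{i=1}^m3^i\sum_{k\in V_i}x_k,\qquad G=\sum_{i=1}^m3^i .$$

The maximizers of $g$ on $Z$ are exactly the transversals, with value $G$. To see this, note that two copies from $V_i$, $i<m$, can be exchanged for one from $V_{i+1}$. This keeps the cost and increases $g$. Two copies from $V_m$ exceed the budget. So a maximizer has at most one copy from each class, and hence exactly one.

(i) Take classes of size $n/m$. For a transversal $\tau$, let $\mathcal K_\tau$ be the convex hull of $Z\setminus\{\tau\}$. A convex combination of points of $Z$ that equals $\tau$ can involve only maximizers of $g$. These are 0–1 vectors, and no 0–1 vector is a convex combination of other 0–1 vectors. Thus the integer points of $\mathcal K_\tau$ are exactly $Z\setminus\{\tau\}$, and the algorithm must output $\tau$.

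Give it the same starting point for all $\tau$, namely $2^m$ copies of one item of $V_1$. A test at a point that is not a transversal has an answer independent of $\tau$. A test at a transversal reveals only whether it equals $\tau$. As there are $(n/m)^m$ transversals, the bound follows.

(ii) Let the items be the vertices of the graph, with the given classes, and let $E$ be the matrix in (5) for some $\Delta\geq 1$ bounding the degrees. Put $R=\Delta2^m$. Obtain $D$ from $E$ by adding the row of coefficients of $R\,g$, and set

$$C^2=R^2G^2+m\Delta+m(m-1).$$

If $x\in Z$ is not a transversal, then $0\le g(x)\le G-1$ and $\|Ex\|^2\le\Delta\|x\|_1^2\le R^2$. Therefore $\|Dx\|^2\le R^2(G-1)^2+R^2<C^2$.

A transversal that spans $j$ edges has $\|Dx\|^2=R^2G^2+m\Delta+2j$. It is feasible exactly when $j=\binom m2$. So $Z$ contains a feasible point if and only if the graph has a multicoloured clique. ∎

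## 4. CONCLUSION

For both problems, the exponent of $n$ can be made independent of the number of squares in the constraint. COVERING with unbounded variables has a PTAS in arbitrary dimension, with exponent $\log(1/\epsilon)+O(1)$. PACKING with nonnegative demands has exponent $1/\epsilon+O(1)$, at the price of a factor $(\log(2r)/\epsilon)^{O(r)}$. In the planar setting of [15] the packing exponent is $1/(2\epsilon)+O(1)$.

Two questions remain. The first is whether the factor for PACKING can be reduced to $2^{O(r)}$ for fixed $\epsilon$, which would give a PTAS for $r=O(\log n)$. The second is how fast $r$ may grow if COVERING has binary variables. Lemma 5 doubles multiplicities, so it does not apply to that version.
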